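\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Stable manifold of the discounted HJI equation]{A short proof of a corrected stable manifold theorem for the discounted Hamilton--Jacobi--Isaacs equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Wang and Zhou stated that the discounted Hamilton--Jacobi--Isaacs (HJI) equation of a stabilizable system with $L_2$-gain less than $\gamma$ has a smooth nonnegative stabilizing solution near the origin whenever the discount factor $\alpha$ is below a spectral bound $\bar\alpha$. We show that this is false as printed, even for the double integrator and even if the linearized characteristic system is hyperbolic at the given $\alpha$. Under the same stabilizability and gain assumptions, we prove the whole conclusion for every $\alpha\ge0$ at which half of the eigenvalues of that linear system are stable. In the hyperbolic case this condition is also necessary. It holds when hyperbolicity persists on $[0,\alpha]$, and also when $\alpha$ is below an explicit bound that depends on the gain margin. The proof rests on one integration by parts, the Cauchy--Schwarz inequality and the classical stable manifold theorem. It uses no existence theory for Riccati equations.
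\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
Nonlinear $H_\infty$ control by state feedback leads to a Hamilton--Jacobi--Isaacs (HJI) equation. Without discounting, van der Schaft \cite{vdS} solved it near an equilibrium in two stages. Linear $H_\infty$ theory (see \cite{DGKF,Tadmor,Stoorvogel}) first turns a gain bound into a stabilizing solution of an indefinite Riccati equation. The stable manifold of the characteristic system then extends this to a solution of the nonlinear equation.

A discount $e^{-\alpha t}$ in the cost adds a difficulty, because a trajectory of finite cost may grow. Sufficient conditions for stability are given in \cite{GGT} for optimal control and in \cite{MLJ} for $H_\infty$ control. A discrete-time example in \cite{dB} shows that stability can be lost and regained as the discount varies.

Chen, Wang and Zhou \cite{CWZ} carried the method of \cite{vdS} over to the discounted equation. Let $n$ be the state dimension, let $H_c(\alpha,\gamma)$ be the $2n\times 2n$ matrix of the linearized characteristic system (see \eqref{e:Hc}), and put
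\[
H_0=H_c(0,\infty),\qquad \bar\alpha=\operatorname{dist}(\sigma(H_0),i\mathbb R).
\]
Their main result \cite[Theorem 4.1]{CWZ} assumes that $H_0$ is hyperbolic, that the linearized plant is stabilizable, that the $L_2$-gain is less than $\gamma$, and that $0\le\alpha<\bar\alpha$. It concludes that the local stable manifold of the characteristic system is a smooth $n$-dimensional graph $(p(x),V(x))$, and that $V$ is a nonnegative stabilizing solution. The paragraph preceding the theorem also assumes that $H_c(\alpha,\gamma)$ ``keeps hyperbolic''. The argument combines a resolvent expansion, the existence theorem for the linear-quadratic Riccati equation, the linear $H_\infty$ theorem, the stable manifold theorem and the method of characteristics. We know of no later proof.

\subsection{Main contributions}
Our results are expressed through the condition
\begin{enumerate}
\item[$(\mathbf S)$] $H_c(\alpha,\gamma)$ has $n$ eigenvalues with negative real part, counted with multiplicity.
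\end{enumerate}

\begin{enumerate}
\item[(1)] The printed statement cannot be proved. Example \ref{x:double} satisfies all its hypotheses, with $H_c(\alpha,\gamma)$ hyperbolic, and has no smooth stabilizing solution.

\item[(2)] Assuming stabilizability, gain less than $\gamma$ and $(\mathbf S)$, we prove the whole conclusion of \cite[Theorem 4.1]{CWZ}, with no further restriction on $\alpha\ge0$ (Theorem \ref{t:main}). When $H_c(\alpha,\gamma)$ is hyperbolic, $(\mathbf S)$ is necessary (Proposition \ref{p:necessary}). So, under the hyperbolicity assumption of \cite{CWZ}, we prove their theorem in every case in which it is true.

\item[(3)] Condition $(\mathbf S)$ holds if $H_c(a,\gamma)$ is hyperbolic for all $a\in[0,\alpha]$. If ``keeps hyperbolic'' is read in this stronger sense, their theorem is therefore a special case of ours. Alternatively, under the stabilizability and gain assumptions, all hyperbolicity assumptions can be dropped if $\bar\alpha$ is replaced by the bound in Proposition \ref{p:range}(c).
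\end{enumerate}

The simplification is that the first stage of the method reduces to one inequality. We take a decaying solution $(x,p)$ of the linearized characteristic system and feed its disturbance into the plant at rest. The gain bound and the Cauchy--Schwarz inequality then give $x(0)^Tp(0)>0$. This shows at once that the stable subspace is a graph and that $V$ is positive. It replaces the resolvent expansion and both Riccati theorems, and it applies directly to the gain of the nonlinear plant.

Pairing a costate with another trajectory is a standard device of the maximum principle. It underlies the time-domain treatments \cite{Tadmor,Stoorvogel}, which are the closest in spirit to our linear step. They solve a max--min problem to find the worst disturbance, whereas we optimize nothing. The outcome of the linear step is classical, and we claim only the shorter route to it. The nonlinear step is the Lagrangian argument of \cite{vdS}, together with the known relation between invariant Lagrangian graphs and discounted equations \cite[Proposition 2]{MS}. We include its proof.

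\subsection{Outline}
Section \ref{s:HJI} fixes the notation. Section \ref{s:stab} contains the necessity of $(\mathbf S)$ and the counterexamples. The existence proof is Section \ref{s:exist}. Section \ref{s:range} gives ranges of $\alpha$ on which $(\mathbf S)$ holds, and Section \ref{s:AC} computes the exact range for the discretized Allen--Cahn equation.

\section{Discounted HJI equation and $L_2$-gain}\label{s:HJI}

Let $f,g,k$ be smooth on a domain $\Omega\subset\mathbb R^n$ containing $0$, with $f(0)=0$. The plant is
\begin{equation}\label{e:plant}
\dot x=f(x)+g(x)u+k(x)d,\qquad z=(x,u),
\end{equation}
with control $u$ and disturbance $d$. Its linearization is $\dot x=Ax+Bu+Dd$, where $A=f_x(0)$, $B=g(0)$ and $D=k(0)$. The pair $(A,B)$ is \emph{stabilizable} if $A+BL$ is Hurwitz for some matrix $L$.

Fix $\alpha\ge0$, $\gamma>0$ and symmetric positive definite matrices $Q,W,G$. For outputs $z=(x,u)$, $\zeta=(y,v)$ and disturbances $d,w$, put
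\[
\langle z,\zeta\rangle_\tau=\int_0^\tau e^{-\alpha t}(x^TQy+u^TWv)\,dt,\qquad
\langle d,w\rangle_\tau=\int_0^\tau e^{-\alpha t}d^TGw\,dt .
\]
The associated norms are written $\|\cdot\|_\tau$. We omit $\tau$ when $\tau=\infty$.

\begin{definition}\label{d:gain}
The plant has \emph{$L_2$-gain less than $\gamma$} if there is $\theta\in[0,1)$ with the following property. For each $d\in L^2[0,\infty)$ there are a control $u$ and a solution $x$ of \eqref{e:plant} on $[0,\infty)$ such that $x(0)=0$ and $\|z\|\le\theta\gamma\|d\|$.
\end{definition}

This holds whenever some controller achieves the inequality of \cite[Definition 2.1]{CWZ} with a constant smaller than $\gamma$. The controller need not be smooth, stabilizing or even causal. The optimal control case $\gamma=\infty$ is covered by taking $k=0$, $\theta=0$ and any finite $\gamma$.

Set
\[
R(x)=gW^{-1}g^T-\gamma^{-2}kG^{-1}k^T,\qquad
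h(x,p)=p^Tf(x)-\tfrac14p^TR(x)p+x^TQx .
\]
The discounted HJI equation is
\begin{equation}\label{e:HJI}
h(x,V_x)=\alpha V .
\end{equation}

\section{Stabilizing solutions and the stable manifold}\label{s:stab}

The characteristic system of \eqref{e:HJI}, called the contact Hamiltonian system in \cite{CWZ}, is
\begin{equation}\label{e:char}
\dot x=h_p,\qquad \dot p=\alpha p-h_x,\qquad \dot V=p^Th_p .
\end{equation}
The first two equations do not involve $V$. Their linearization at the origin is
\begin{equation}\label{e:Hc}
\begin{bmatrix}\dot x\\ \dot p\end{bmatrix}=H_c\begin{bmatrix}x\\ p\end{bmatrix},\qquad
H_c=H_c(\alpha,\gamma)=\begin{bmatrix}A&-\frac12R(0)\\-2Q&\alpha I-A^T\end{bmatrix}.
\end{equation}
Since $H_c-\frac\alpha2I$ is a Hamiltonian matrix, the spectrum of $H_c$, with multiplicities, is invariant under $\lambda\mapsto\alpha-\lambda$. Hence at most $n$ eigenvalues have negative real part. Under $(\mathbf S)$ the other $n$ have real part greater than $\alpha$. So $(\mathbf S)$ implies that $H_c$ is hyperbolic, that is, it has no eigenvalue on $i\mathbb R$.

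We use the stable manifold theorem in the following form (see \cite[Chapter 9]{Teschl}). \emph{Let $0$ be a hyperbolic equilibrium of a smooth vector field. There are arbitrarily small neighborhoods $N$ of $0$ such that the points whose forward orbits stay in $N$ form a smooth disc $M$. This disc is a graph over a neighborhood of $0$ in the stable subspace, it is tangent to that subspace at $0$, and all orbits in it tend to $0$.}

When $H_c$ is hyperbolic, we write $M$ for such a disc for the $(x,p)$-equations. The \emph{local stable manifold of \eqref{e:char}} consists of the points of $M\times\mathbb R$ whose orbits tend to $(0,0,0)$.

\begin{definition}
A solution $V$ of \eqref{e:HJI} near $0$ is \emph{stabilizing} if $V_x(0)=0$ and the origin is asymptotically stable for $\dot x=h_p(x,V_x(x))$.
\end{definition}

\begin{prop}\label{p:necessary}
Suppose that $H_c$ is hyperbolic and that $(\mathbf S)$ fails. Then the local stable manifold of \eqref{e:char} is not a graph over a neighborhood of $0\in\mathbb R^n$, and \eqref{e:HJI} has no $C^2$ stabilizing solution.
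\end{prop}

\begin{proof}
The first claim holds because $\dim M<n$. Suppose that $V$ is a $C^2$ stabilizing solution, and let $P=V_{xx}(0)$. Differentiating \eqref{e:HJI} gives $V_{xx}h_p=\alpha V_x-h_x$. The terms of first order in $x$ give
\[
H_c\begin{bmatrix}I\\P\end{bmatrix}=\begin{bmatrix}I\\P\end{bmatrix}A_P,\qquad A_P=A-\tfrac12R(0)P .
\]
So the $n$ eigenvalues of $A_P$ are eigenvalues of $H_c$, and none lies on $i\mathbb R$. None has positive real part, because $A_P$ is the linearization at an asymptotically stable equilibrium. Thus $(\mathbf S)$ holds, a contradiction.
\end{proof}

\begin{example}\label{x:double}
Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with
\[
k=0,\qquad W=1,\qquad Q=\begin{bmatrix}1&-4/3\\-4/3&2\end{bmatrix}>0 .
\]
It is controllable, and its gain is $0$ under every linear feedback. With $\mu=\alpha-\lambda$, expansion of the determinant gives
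\[
\det(\lambda I-H_c)=\lambda^2\mu^2+\begin{bmatrix}1&\mu\end{bmatrix}Q\begin{bmatrix}1\\ \lambda\end{bmatrix}
=(\lambda^2-\alpha\lambda-1)^2-\tfrac43\alpha .
\]
At $\alpha=0$ the roots are $\pm1$, so $H_0$ is hyperbolic and $\bar\alpha=1$. Now let $\frac34<\alpha<1$ and $s=\sqrt{4\alpha/3}>1$. The polynomial factors as
\[
\big(\lambda^2-\alpha\lambda-(s+1)\big)\big(\lambda^2-\alpha\lambda+(s-1)\big).
\]
The first factor has real roots of opposite signs. Both roots of the second have positive real part. Hence $H_c$ is hyperbolic with exactly one stable eigenvalue, while $n=2$. For every $\gamma$, all hypotheses of \cite[Theorem 4.1]{CWZ} hold, and by Proposition \ref{p:necessary} both of its conclusions fail.
\end{example}

\begin{example}
With a disturbance, the failure already occurs for $n=1$. Take $\dot x=x+u+d$, $Q=W=G=1$ and $\alpha=\gamma^2=\frac43$. Then $\alpha<\bar\alpha=\sqrt2$. The feedback $u=-4x$ gives $\|x\|\le\|d\|/(3+\frac\alpha2)$, so $\|z\|^2\le\frac{153}{121}\|d\|^2$ and the gain is less than $\gamma$. But $H_c$ has trace $\frac43$ and determinant $\frac1{12}$, so both of its eigenvalues have positive real part.
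\end{example}

\begin{remark}
The Riccati solution used in \cite{CWZ} describes the stable subspace of $H_c-\frac\alpha2I$. The proof there takes this to be the stable subspace of $H_c$. The two differ when $H_c$ has an eigenvalue with $0\le\operatorname{Re}\lambda<\alpha/2$, and the bound $\alpha<\bar\alpha$ does not exclude this.
\end{remark}

\section{Existence of a nonnegative stabilizing solution}\label{s:exist}

In this section $(A,B)$ is stabilizable and the plant has $L_2$-gain less than $\gamma$, with constant $\theta$. The conclusions of Subsection \ref{ss:lin} concern only the linearization. They therefore also hold if the gain is assumed for the linearization instead, since that is itself a plant of the form \eqref{e:plant}.

\subsection{The linearized system}\label{ss:lin}
To a solution $(x,p)$ of \eqref{e:Hc} we attach the signals
\[
u=-\tfrac12W^{-1}B^Tp,\qquad d=\tfrac1{2\gamma^2}G^{-1}D^Tp,\qquad z=(x,u),
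\]
so that $\dot x=Ax+Bu+Dd$. Let $\dot y=Ay+Bv+Dw+r$ and $\zeta=(y,v)$. Then
\[
\tfrac{d}{dt}\big(e^{-\alpha t}p^Ty\big)=e^{-\alpha t}\big(-2x^TQy-2u^TWv+2\gamma^2d^TGw+p^Tr\big),
\]
and integration gives
\begin{equation}\label{e:pair}
\langle z,\zeta\rangle_\tau-\gamma^2\langle d,w\rangle_\tau
=-\tfrac12\big[e^{-\alpha t}p^Ty\big]_0^\tau+\tfrac12\int_0^\tau e^{-\alpha t}p^Tr\,dt .
\end{equation}
The choice $(y,v,w,r)=(x,u,d,0)$ yields
\begin{equation}\label{e:energy}
\|z\|_\tau^2-\gamma^2\|d\|_\tau^2=-\tfrac12\big[e^{-\alpha t}p^Tx\big]_0^\tau .
\end{equation}

\begin{lemma}\label{l:key}
There is a constant $C$ such that every solution of \eqref{e:Hc} satisfies
\begin{equation}\label{e:key}
\gamma\|d\|_\tau\le\theta\|z\|_\tau+Ce^{-\alpha\tau/2}|p(\tau)|\qquad\text{for all }0<\tau<\infty.
\end{equation}
Moreover, if $z\equiv0$ and $e^{-\alpha t/2}p$ is bounded on $[0,\infty)$, then $(x,p)\equiv0$.
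\end{lemma}

\begin{proof}
Fix $\tau$ and put $b=\gamma\|d\|_\tau$. We may assume $b>0$. Apply to the plant the disturbance $w=\varepsilon d\,\mathbf 1_{[0,\tau]}$, where $\varepsilon>0$. Definition \ref{d:gain} provides a response $\zeta=(y,v)$ with $y(0)=0$ and $\|\zeta\|_\tau\le\theta\varepsilon b$.

Fix a closed ball in $\Omega$ centered at $0$. While $y$ stays in it, $|\dot y|$ is bounded by a constant times $|y|+|v|+|w|$. Hence, for $t\le\tau$ and up to the first exit time,
\[
e^{-\alpha t}|y(t)|^2\le\int_0^t2e^{-\alpha s}|y||\dot y|\,ds
\le 2C^2\big(\|\zeta\|_\tau^2+\gamma^2\|w\|_\tau^2\big)\le(2C\varepsilon b)^2,
\]
where $C$ does not depend on $\tau$, $\varepsilon$ or $(x,p)$. So for small $\varepsilon$ there is no exit, and $y=O(\varepsilon)$ uniformly on $[0,\tau]$. The remainder
\[
r=f(y)-Ay+(g(y)-B)v+(k(y)-D)w
\]
is then $O(\varepsilon^2)$ in $L^1[0,\tau]$. By \eqref{e:pair} and the Cauchy--Schwarz inequality,
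\[
\varepsilon b^2=\langle z,\zeta\rangle_\tau+\tfrac12e^{-\alpha\tau}p(\tau)^Ty(\tau)+O(\varepsilon^2)
\le\varepsilon b\big(\theta\|z\|_\tau+Ce^{-\alpha\tau/2}|p(\tau)|\big)+O(\varepsilon^2).
\]
Dividing by $\varepsilon b$ and letting $\varepsilon\to0$ proves \eqref{e:key}.

If $z\equiv0$, then $x\equiv0$ and $B^Tp\equiv0$. Choose $L$ with $A+BL$ Hurwitz. Then $e^{-\alpha t/2}p$ solves the linear equation with matrix $\frac\alpha2I-(A+BL)^T$. All eigenvalues of this matrix have positive real part, so the only bounded solution is zero.
\end{proof}

\begin{prop}\label{p:positive}
Let $(x,p)$ be a nonzero solution of \eqref{e:Hc} such that $e^{-\alpha t/2}(x,p)$ decays exponentially as $t\to\infty$. Then
\begin{equation}\label{e:positive}
\tfrac12x(0)^Tp(0)\ge(1-\theta^2)\|z\|^2>0 .
\end{equation}
\end{prop}

\begin{proof}
Letting $\tau\to\infty$ in \eqref{e:energy} and \eqref{e:key} gives $\frac12x(0)^Tp(0)=\|z\|^2-\gamma^2\|d\|^2$ and $\gamma\|d\|\le\theta\|z\|$. The last part of Lemma \ref{l:key} gives $\|z\|>0$.
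\end{proof}

\subsection{The stabilizing solution of the HJI equation}

\begin{theorem}\label{t:main}
Let $\alpha\ge0$. Assume that $(A,B)$ is stabilizable, that the plant \eqref{e:plant} or its linearization has $L_2$-gain less than $\gamma$, and that $(\mathbf S)$ holds. Then \eqref{e:HJI} has a smooth stabilizing solution $V$ on a neighborhood $U$ of $0\in\mathbb R^n$, with $V(0)=0$, $V_{xx}(0)>0$ and $V>0$ on $U\setminus\{0\}$. The local stable manifold of \eqref{e:char} at $(0,0,0)$ is the $n$-dimensional graph
\[
\{(x,V_x(x),V(x)):x\in U\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: $M$ is a graph.} By $(\mathbf S)$, the matrix $H_c$ is hyperbolic and its stable subspace $E$ has dimension $n$. By \eqref{e:positive}, $x^Tp>0$ on $E\setminus\{0\}$. In particular $E$ contains no nonzero vector $(0,p)$. So $E$ is the graph of a matrix $P$, and $x^TPx>0$ for $x\ne0$.

A small stable disc is therefore a smooth graph $M=\{(x,p(x)):x\in U\}$, with $p(0)=0$, $p_x(0)=P$ and $U$ diffeomorphic to a ball. The motion on $M$ is $\dot x=F(x):=h_p(x,p(x))$. The matrix $F_x(0)$ represents $H_c|_E$, so it is Hurwitz.

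\emph{Step 2: $p$ is a gradient.} Along an orbit $x(t)$ of $F$ in $U$, let $\dot X=F_x(x(t))X$ with $X(0)=I$, and let $Y=p_x(x(t))X$. Since $F_x(x(t))$ tends to a Hurwitz matrix, $X$ and $Y$ tend to $0$. By the invariance of $M$, they solve the variational equations
\[
\dot X=h_{px}X+h_{pp}Y,\qquad \dot Y=\alpha Y-h_{xx}X-h_{px}^TY,
\]
where $h_{px}=\partial h_p/\partial x$. Hence $Z=X^TY-Y^TX$ satisfies $\dot Z=\alpha Z$. As $Z\to0$ and $\alpha\ge0$, we get $Z(0)=0$. This says that $p_x(x(0))$ is symmetric. Since $x(0)\in U$ is arbitrary, $p=V_x$ for a smooth function $V$ on $U$ with $V(0)=0$.

\emph{Step 3: $V$ has the stated properties.} The invariance of $M$ reads $V_{xx}h_p=\alpha V_x-h_x$. So $h(x,V_x)-\alpha V$ has zero gradient. It vanishes at $0$, which proves \eqref{e:HJI}. The solution is stabilizing because $F_x(0)$ is Hurwitz. Since $V_x(0)=0$ and $V_{xx}(0)=P>0$, we have $V>0$ on $U\setminus\{0\}$ after shrinking the disc.

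Finally, along an orbit in $M$ we have $\frac d{dt}V(x(t))=p^Th_p$. So the third coordinate of a solution of \eqref{e:char} over this orbit equals $V(x(t))$ plus a constant. It tends to $0$ exactly when that constant is zero.
\end{proof}

\section{Range of the discount factor}\label{s:range}

Condition $(\mathbf S)$ can be checked by one eigenvalue computation. The following sufficient conditions relate it to the hypotheses of \cite{CWZ}. They are not used in the proof of Theorem \ref{t:main}.

If $(A,B)$ is stabilizable, choose $L$ with $A+BL$ Hurwitz, and choose $\kappa>0$ such that
\[
\int_0^\infty e^{(A+BL)^Tt}(Q+L^TWL)\,e^{(A+BL)t}\,dt\le\kappa Q .
\]
Like $\bar\alpha$, the constant $\kappa$ is computed from $A,B,Q,W$ alone.

\begin{prop}\label{p:range}
Each of the following conditions implies $(\mathbf S)$.
\begin{enumerate}
\item[(a)] $H_c(a,\gamma)$ is hyperbolic for every $a\in[0,\alpha]$.
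\item[(b)] $\alpha<\inf_{\omega\in\mathbb R}s_{\min}(H_c(0,\gamma)-i\omega I)$, where $s_{\min}$ is the least singular value.
\item[(c)] $(A,B)$ is stabilizable, the plant or its linearization satisfies Definition \ref{d:gain} with constant $\theta$, and $\alpha<(1-\theta^2)^2/\kappa$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) At $a=0$ the symmetry $\lambda\mapsto-\lambda$ gives $n$ stable eigenvalues. By continuity, their number is constant on $[0,\alpha]$.

(b) The matrix $H_c(a,\gamma)-H_c(0,\gamma)$ has operator norm $a$, so (a) holds.

(c) Suppose that $(\mathbf S)$ fails. By the symmetry of the spectrum, $H_c$ has an eigenvalue $\lambda$ with $0\le\operatorname{Re}\lambda\le\alpha/2$. Let $(\xi,\eta)$ be an eigenvector. Let $(x_j,p_j)$, $j=1,2$, be the real and imaginary parts of $e^{\lambda t}(\xi,\eta)$, with outputs $z_j$.

If $\operatorname{Re}\lambda=\alpha/2$, then $e^{-\alpha t/2}(x_j,p_j)$ is periodic or constant. By \eqref{e:energy} and \eqref{e:key},
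\[
\|z_j\|_\tau^2\le(\theta\|z_j\|_\tau+C_1)^2+C_1
\]
with $C_1$ independent of $\tau$. Since $\theta<1$, we get $\|z_j\|<\infty$, and periodicity forces $z_j\equiv0$. By Lemma \ref{l:key} both solutions vanish, which is impossible.

If $\operatorname{Re}\lambda<\alpha/2$, then Proposition \ref{p:positive} applies, and in particular $\xi\neq0$. Use \eqref{e:pair} with $y=e^{(A+BL)t}x_j(0)$, $v=Ly$, $w=0$, $r=0$ and $\tau\to\infty$. This gives
\[
(1-\theta^2)\|z_j\|^2\le\tfrac12x_j(0)^Tp_j(0)=\langle z_j,\zeta\rangle
\le\|z_j\|\big(\kappa\,x_j(0)^TQx_j(0)\big)^{1/2}.
\]
Since $x_1^TQx_1+x_2^TQx_2=e^{2t\operatorname{Re}\lambda}\,\xi^*Q\xi$, it follows that
\[
\kappa\,\xi^*Q\xi\ge(1-\theta^2)^2\big(\|z_1\|^2+\|z_2\|^2\big)
\ge\frac{(1-\theta^2)^2}{\alpha-2\operatorname{Re}\lambda}\,\xi^*Q\xi .
\]
Hence $\alpha\ge(1-\theta^2)^2/\kappa$, a contradiction.
\end{proof}

\begin{remark}
Part (c) includes $\alpha=0$, so it recovers the undiscounted local existence result of \cite{vdS} for the output $z=(x,u)$. For $\theta=0$ it is a condition of the type used in \cite{GGT}.

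Part (b) is the perturbation idea of \cite[Lemma 4.1]{CWZ}, applied to $H_c(0,\gamma)$. The proof of that lemma equates the norm of a resolvent with its spectral radius. This is valid for normal matrices but not in general. If $H_c(0,\gamma)$ is normal, the bound in (b) equals $\operatorname{dist}(\sigma(H_c(0,\gamma)),i\mathbb R)$.
\end{remark}

\section{Application to the discretized Allen--Cahn equation}\label{s:AC}

The discretization in \cite[Section 7]{CWZ} has the form
\[
\dot x=Ax-(x_1^3,\dots,x_n^3)^T+u+d,\qquad Q=W=G=qI,
\]
with $A$ symmetric and $q>0$. Let $\gamma>1$ and $\rho=1-\gamma^{-2}$. The pair $(A,I)$ is stabilizable. The control $u=-d$ keeps $x\equiv0$ and gives $\|z\|=\|d\|$, so Definition \ref{d:gain} holds with $\theta=1/\gamma$.

Let $a_1,\dots,a_n$ be the eigenvalues of $A$. In an orthonormal eigenbasis, $H_c$ splits into the blocks
\[
\begin{bmatrix}a_j&-\rho/(2q)\\-2q&\alpha-a_j\end{bmatrix}.
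\]
Each block has trace $\alpha\ge0$. It therefore has a stable eigenvalue exactly when its determinant $a_j(\alpha-a_j)-\rho$ is negative. Thus $(\mathbf S)$ is equivalent to
\[
\alpha<\min_{a_j>0}\Big(a_j+\frac{\rho}{a_j}\Big),
\]
where an empty minimum is $+\infty$. The right-hand side is at least $2\sqrt\rho$.

The two experiments in \cite{CWZ} use $\gamma=1.2$ with $\alpha\approx0.28$, and $\gamma=\infty$ with $\alpha\approx0.5$. In both, $2\sqrt\rho>1.1$. So Theorem \ref{t:main} supplies the local stable manifold in these experiments, and the counterexamples do not affect them.

\section{Conclusion}
For a stabilizable plant with $L_2$-gain less than $\gamma$, the inequality $x^Tp>0$ holds at every nonzero point of the stable subspace of $H_c$, whatever the discount. It gives the graph property and the positivity of the solution without Riccati theory. In the hyperbolic case the only remaining obstruction is the dimension of that subspace. The bound $\alpha<\bar\alpha$ does not control this dimension, while each condition of Proposition \ref{p:range} does. Like the statement of \cite[Theorem 4.1]{CWZ}, our result is local and gives no estimate of the size of $U$.

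\end{document}
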